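# Glow Is a Universal Diffeomorphism Approximator at Every Resolution, and Keeping Half of the Variables Is the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible neural networks for images, such as Glow, combine convolutional coupling layers with a multi-scale architecture that sets aside half of the variables at each scale. Universality theorems for fully connected coupling flows do not cover these models. Which invertible, translation-equivariant maps can they approximate uniformly, if the number of layers per scale may not grow with the resolution? We answer this question for $C^1$ maps on grids of dimension at most three. At a single scale, a map can be approximated if and only if the winding numbers of its linearization vanish. For example, no single-scale network shifts all large images by one pixel more accurately than the zero map does. For multi-scale networks we determine the required number of layers, up to constants, for every rule of setting variables aside. A network that keeps a fraction $\gamma$ of its variables at each scale is universal with boundedly many layers per scale exactly when $\gamma\ge 1/2$. Glow thus sits at the threshold, while the wavelet choice $\gamma=1/4$ needs $\Theta(\sqrt n)$ layers per scale on $n\times n$ images.

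## 1 Introduction

Coupling-based invertible networks are widely used for images, in the form introduced by RealNVP [3] and Glow [4]. These models differ from fully connected flows in two ways. Their layers are convolutional, so each variable is updated from its neighbors by a rule shared among all pixels. They are also multi-scale: after a few layers, half of the variables are set aside and the rest are processed on a coarser grid.

The representation power of this design is poorly understood. Teshima et al. [1] proved that fully connected coupling flows are universal approximators of diffeomorphisms. They noted that their result may not apply to Glow on images, and they raised the problem of comparing the efficiency of different designs. For images the two questions belong together. A convolutional map is given by one rule at all resolutions, so a guarantee should say how the cost of approximating it depends on the resolution.

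We determine this dependence. The answer is governed by one integer vector, the *index* of the target, which measures the net number of variables that the map carries across a cut in the image. If the index vanishes, one single-scale network approximates the target at all resolutions. Otherwise the coarse scales must carry these variables. They can do so with boundedly many layers exactly when the number of variables kept in a block of pixels is at least proportional to the boundary of the block. Keeping half at each scale achieves this with nothing to spare.

There are two main difficulties. (1) The reduction in [1] changes one coordinate at a time, which weight sharing forbids. We replace it by a decomposition into residual blocks that does not depend on the image size. (2) The index is defined through derivatives, which uniform approximation does not control. We show that it is nevertheless an obstruction, by combining Brouwer's theorem with a dimension count.

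**Our contributions.**

1. We characterize the $C^1$ equivariant embeddings that single-scale Glow approximates uniformly over all image sizes (Theorem 1). No extra channels are needed, and the conditioners have fixed size.
2. We give matching upper and lower bounds on the number of layers per scale, for every multi-scale schedule (Theorem 2).
3. We deduce that the schedule of RealNVP and Glow is universal at every resolution, and that keeping any smaller fraction of the variables is not (Corollary 1).

## 2 Preliminary and goal

Fix the grid dimension $m\in\{1,2,3\}$ and the number of channels $c$. Let $X=\ell^\infty(\mathbb Z^m;\mathbb R^c)$. We write $x_i^\alpha$ for channel $\alpha$ at pixel $i$, and $\|x\|=\sup_{i,\alpha}|x^\alpha_i|$. The unit ball $Q$ of $X$ is compact in the product topology.

Let $(T_jx)_i=x_{i+j}$. A map is *equivariant* if it commutes with all $T_j$. It is *local*, of radius $r$, if its value at $i$ depends only on the pixels $j$ with $\|j-i\|_\infty\le r$. An *image of side $n$* is an $n\mathbb Z^m$-periodic element of $X$, and $Q_n$ is the set of such images in $Q$. Restricting a convolutional network to these images amounts to using circular padding.

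### 2.1 Convolutional coupling flows

**Glow steps.** Suppose there are $c'\ge2$ channels, and put $h=\lfloor c'/2\rfloor$. A *step* is a map $\Psi_{s,t}\circ W$. Here $W$ applies one invertible affine map of $\mathbb R^{c'}$ at every pixel, which accounts for actnorm and the $1\times1$ convolution, and
$$\Psi_{s,t}(x^{\le h},x^{>h})=\big(x^{\le h},\;x^{>h}\odot\exp s(x^{\le h})+t(x^{\le h})\big).$$

**Conditioners.** The pair $(s,t)$ ranges over any fixed class with the following two properties.

- Its members are equivariant, Lipschitz on bounded sets, and local with a common radius $r$.
- It contains all networks made of a convolution of kernel side 3 with $c'$ output channels, a ReLU, and a $1\times1$ convolution, with biases.

**Definition 1 (Single-scale networks).** A *single-scale network* is a composition of steps.

**Squeezing.** The squeeze operation regards each block of $2^m$ pixels as one pixel with $2^m$ times as many channels.

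**Definition 2 (Multi-scale networks).** A *schedule* is a sequence of integers with $b_0=c$ and $1\le b_\ell\le 2^mb_{\ell-1}$. Let $n=2^L$. A *multi-scale network with $K$ steps per level* acts on images of side $n$ through levels $\ell=1,\dots,L$. Level $\ell$ squeezes the $b_{\ell-1}$ channels it receives, applies $K$ steps on the grid of side $n/2^\ell$, and *keeps* the first $b_\ell$ channels for the next level. The other channels are final.

Squeezing and splitting only rename variables. Undoing the renaming, we read the output as an image of side $n$. RealNVP and Glow use $b_\ell=2^{(m-1)\ell}c$.

### 2.2 Goal: universality at every resolution

**Definition 3 (Equivariant $C^1$ embeddings: $\mathcal D^1$).** An equivariant map $F:Q\to X$ belongs to $\mathcal D^1$ if the following hold.

1. There is a map $J:Q\to\ell^1(\mathbb Z^m;\mathbb R^{c\times c})$, continuous for the product topology on $Q$, such that the operators $(DF(x)v)_i=\sum_jJ(T_ix)_j\,v_{i+j}$ satisfy
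$$F(y)-F(x)=\int_0^1DF\big(x+\tau(y-x)\big)(y-x)\,d\tau\qquad(x,y\in Q).$$
2. The map $F$ is injective, and so is each $DF(x):X\to X$.

This class contains every local equivariant $C^1$ map with a local $C^1$ inverse, and every smooth convolutional invertible residual network [10]. It also allows unbounded receptive fields with summable influence.

The linearization $A=DF(0)$ is a convolution with symbol $\hat A(\theta)=\sum_jJ(0)_je^{\mathrm i j\cdot\theta}$, where $\theta\in\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. Each $\hat A(\theta)$ is invertible, since otherwise $A$ would annihilate a plane wave.

**Definition 4 (Index).** The *index* $\operatorname{ind}F\in\mathbb Z^m$ lists the winding numbers of $\det\hat A$ along the $m$ coordinate circles of $\mathbb T^m$.

Let $S_k$ apply $T_k$ to the first channel and leave the others unchanged. Then $\operatorname{ind}(S_k\circ F)=k+\operatorname{ind}F$. Translating a whole image by $k$ has index $ck$. The filter $x_i+2x_{i+1}$ has index 1, while $2x_i+x_{i+1}$ has index 0.

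**Definition 5 (Universality at every resolution).** Let $K(F,\varepsilon,n)$ be the least $K\ge1$ for which some multi-scale network $G$ with $K$ steps per level satisfies $\sup_{Q_n}\|G-F\|<\varepsilon$. A schedule is *universal at every resolution* if $\sup_nK(F,\varepsilon,n)<\infty$ for all $F\in\mathcal D^1$ and $\varepsilon>0$.

**Our goal** is to determine the growth of $K(F,\varepsilon,n)$ in $n$, and hence to identify the universal schedules.

## 3 Main results

The first theorem settles the single-scale case. The second builds on it to treat all schedules.

### 3.1 First main result: the index is the only obstruction at a single scale

**Theorem 1.** *Let $c\ge2$ and $F\in\mathcal D^1$.*

*(A) If $\operatorname{ind}F=0$, then for every $\varepsilon>0$ there is a single-scale network $G$ with $\sup_Q\|G-F\|<\varepsilon$. In particular, the same weights work for images of every size.*

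*(B) If $\operatorname{ind}F\ne0$, there are $\varepsilon_0,C>0$ such that every single-scale network $G$ with $K$ steps satisfies $\sup_{Q_n}\|G-F\|\ge\varepsilon_0$ for all $n\ge CK$. For $F=S_k$ one can take $\varepsilon_0=1$, which is the error of the zero map.*

Part (A) is proved in Appendices A and B, and part (B) in Appendix C.

**Application to other architectures.** Convolutional invertible residual networks are limits of single-scale networks (Proposition 3). Adding them to the model therefore does not make any map of nonzero index approximable on $Q$. Adding the shifts $S_k$ as output layers makes all of $\mathcal D^1$ approximable.

### 3.2 Second main result: the number of steps per level

Put
$$n_\ell=\frac n{2^\ell},\qquad \lambda_\ell=\frac{2^{(m-1)\ell}}{b_\ell},\qquad \Gamma(n)=\max_{0\le\ell\le L}\min\{n_\ell,\lambda_\ell\}.$$
Thus $\lambda_\ell$ is the area of a face of a level-$\ell$ block, divided by the number of variables kept in that block. Taking $\ell=0$ shows that $\Gamma(n)\ge1/c$.

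**Theorem 2.** *Let $c\ge1$ and $F\in\mathcal D^1$. The constants below depend neither on $n$ nor on the schedule.*

*(A) If $\operatorname{ind}F=0$, then $K(F,\varepsilon,n)\le C_\varepsilon$ for every $\varepsilon>0$.*

*(B) If $\operatorname{ind}F\neq0$, there are $\varepsilon_0,C>0$ such that for every $\varepsilon\in(0,\varepsilon_0]$,*
$$C^{-1}\Gamma(n)\le K(F,\varepsilon,n)\le C_\varepsilon+C\,\Gamma(n).$$

The lower bound is proved in Appendix C and the upper bounds in Appendix D.

**Corollary 1 (Threshold).** *A schedule is universal at every resolution if and only if $\inf_\ell b_\ell/2^{(m-1)\ell}>0$. In particular, suppose that a fraction $\gamma\in[2^{-m},1]$ is kept at each level, so that $b_\ell\asymp(2^m\gamma)^\ell$. Then universality holds if and only if $\gamma\ge1/2$. For $\gamma<1/2$, nonzero index and small fixed $\varepsilon$,*
$$K(F,\varepsilon,n)=\Theta\big(n^{1-1/\log_2(1/\gamma)}\big).$$

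*Proof.* We have $\sup_n\Gamma(n)=\sup_\ell\lambda_\ell$. In the special case, $\lambda_\ell\asymp(2\gamma)^{-\ell}$. If $\gamma<1/2$, this grows with $\ell$ and is comparable to $n_\ell$ when $\gamma^{-\ell}\asymp n$. ∎

**Table 1.** Steps per level for a target of nonzero index on $n\times n$ images.

| Schedule | Fraction kept | Steps per level |
|---|---|---|
| No splitting, as in [11] | $1$ | $\Theta(1)$ |
| RealNVP and Glow [3, 4] | $1/2$ | $\Theta(1)$ |
| Wavelet and renormalization schedules [12, 13] | $1/4$ | $\Theta(\sqrt n)$ |
| Single scale | – | $\Omega(n)$ |

**Implications of Theorem 2.** At fixed accuracy, Glow approximates every element of $\mathcal D^1$ with $O(\log n)$ steps in total. In our construction all nonlinear work is done at the first level. The deeper levels are exact permutations of variables, and they depend on the target only through its index.

The lower bound uses only locality and the fact that layers overwrite variables in place. It therefore holds equally for spline couplings, other masks, zero padding, unshared weights and conditioners of any width.

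## 4 Proof outline

### 4.1 Proof outline for Theorem 1

A *residual block* is a map $\mathrm{Id}+u$, where $u:X\to X$ is local and equivariant with Lipschitz constant less than 1. Part (A) follows from three reductions.

*From $\mathcal D^1$ to convolutions.* We deform $F$ to its linearization by rescaling, and cut the deformation into short pieces.

**Proposition 1.** *For $F\in\mathcal D^1$, the map $F-F(0)$ is a uniform limit on $Q$ of maps $R_N\circ\dots\circ R_1\circ A$, where $A=DF(0)$ and the $R_j$ are residual blocks.*

*From convolutions to residual blocks.* This is the only step that uses the vanishing of the index, and the only one that uses $m\le3$.

**Proposition 2.** *If $c\ge2$ and $\operatorname{ind}F=0$, then $A$ is a limit in operator norm of products of linear residual blocks and one invertible $1\times1$ convolution.*

*From residual blocks to couplings.* A coupling cannot update a channel from that channel's values at other pixels. We remove this restriction by taking Lie brackets with rapidly oscillating pixelwise vector fields.

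**Proposition 3.** *If $c\ge2$, every residual block can be approximated by single-scale networks, uniformly on bounded sets.*

*The obstruction.* Consider the $cn^m$ variables of an image of side $n$, and let $k\neq0$. After relabeling and reflecting the axes, assume $\kappa:=k_1>0$. *Column $p$* consists of the variables with $i_1\equiv p\pmod n$.

A *gate* reads a set of variables and overwrites some of them by a locally Lipschitz function of the values read. A *layer of width $w$* is a family of gates, each reading within $w$ consecutive columns, such that no gate reads a variable written by another. Both $W$ and $\Psi_{s,t}$ are layers.

**Proposition 4.** *Let $G$ be a composition, in any order, of layers of total width less than an integer $\rho$, and one arbitrary continuous map that changes only the variables in a set $Z$. Suppose that $n\ge4\rho+2\kappa$ and $\sup_{Q_n}\|G-S_k\|<1$. Then any $3\rho+\kappa$ consecutive columns contain at least $\kappa n^{m-1}$ elements of $Z$.*

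Taking $Z=\emptyset$ gives part (B) for shifts. Part (A) reduces general targets to this case.

### 4.2 Proof outline for Theorem 2

For the lower bound, we apply Proposition 4 with $Z$ equal to the set of variables kept after level $\ell$. Either the first $\ell$ levels already reach across the image, so that $K\gtrsim n_\ell$, or $Z$ must be dense enough, so that $K\gtrsim\lambda_\ell$.

The upper bound has three steps.

- **Step 1. Remove the nonlinear part.** Write $F=S_k\circ F^\circ$ with $\operatorname{ind}F^\circ=0$. Approximate $F^\circ$ at the first level by Theorem 1.
- **Step 2. Pass the shift to the next level.** Couplings can shift two channels in opposite directions. Each level uses this to transfer the outstanding shift to its kept channels, each of which must then move by $O(\lambda_\ell+1)$ coarse pixels.
- **Step 3. Close up on the torus.** Once $n_\ell\le\lambda_\ell$ or $n_\ell=1$, arrange the outstanding shift as full turns around the torus. These act as the identity.

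## 5 Related work and discussions

### 5.1 Universality of coupling flows and convolutional networks

The results of [1] were extended to derivatives in [2, 6], and distributional universality was studied further in [5, 7]. These guarantees concern fully connected conditioners. Li, Lin and Shen [8] prove $L^p$-universality of equivariant residual convolutional networks on a fixed periodic grid. Cai and Tai [9] prove uniform approximation of orientation-preserving diffeomorphisms by continuous-time flows with zero-padded convolutions, also on a fixed grid. These results do not control the approximator as the grid grows, which is where the index appears.

Restricting Theorem 1(A) to pixelwise targets and constant images gives uniform approximation by fully connected affine couplings, contrary to a conjecture in [1]. We do not claim this special case as new, since it is essentially a real form of the Andersén–Lempert theorem [14]. Identity (1) below is the basic identity of that theory, and the passage from brackets to flows is standard in control theory [15]. The reduction to near-identity maps follows the strategy of [1].

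### 5.2 Index theory and multi-scale circuits

A shift has a conserved flow that local reversible gates cannot produce. This is known for cellular automata over finite alphabets [16] and for quantum walks and automata [17, 18], with a version robust to approximation in [19]. Our index is borrowed from this circle of ideas. Proposition 4 is a counterpart for nonlinear maps of real variables, which tolerates any error below the trivial one and allows a nonlocal part.

The factorization in Lemma 4 is the Whitehead identity, familiar from wavelet lifting [24]. The growth rate $2^{m-1}$ per scale is also critical for entanglement entropy in branching tensor networks [20].

### 5.3 Scope of the results

Our lower bounds concern the worst-case approximation of maps. They do not limit density estimation, since $S_k$ preserves a standard Gaussian prior. The upper bounds use circular padding and conditioners whose width equals the number of channels at their level. We do not estimate how $C_\varepsilon$ depends on $\varepsilon$.

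## 6 Conclusion

We determined which equivariant $C^1$ embeddings convolutional coupling flows can approximate at every resolution. At a single scale, the index is the only obstruction. A multi-scale architecture overcomes it with boundedly many steps per level exactly when the number of kept variables grows at least like the boundary of a block. Keeping half of the variables is the smallest constant fraction that does so. The dependence on the accuracy remains open, as do non-smooth targets and grids of high dimension, where symbols have further homotopy invariants.

# Appendices

## A Proof of Proposition 3: from residual blocks to couplings

In this appendix, limits and $O(\cdot)$ estimates are uniform on bounded subsets of $X$. Let $\mathcal C$ be the set of maps $X\to X$ that are Lipschitz on bounded sets and are limits of single-scale networks. It is closed under composition, because
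$$G_2\circ G_1-H_2\circ H_1=(G_2-H_2)\circ G_1+(H_2\circ G_1-H_2\circ H_1).$$

Let $\mathcal N$ be the algebra, under pixelwise operations, of local equivariant maps $X\to\ell^\infty(\mathbb Z^m)$ given by a $C^\infty$ rule. We regard $V=\sum_\alpha V^\alpha e_\alpha\in\mathcal N^c$ as a vector field, with bracket $[U,V]=DV\cdot U-DU\cdot V$. All derivatives of such fields are bounded on bounded sets. The *basic fields* are
$$\varphi(x^\beta)e_\alpha,\qquad \varphi(x^\beta)x^\alpha e_\alpha,\qquad a\,(T_jx^\beta)e_\alpha,$$
where $\alpha\ne\beta$, $\varphi\in C^\infty(\mathbb R)$, $a\in\mathbb R$ and $j\in\{-1,0,1\}^m$.

Their flows are couplings, and they belong to $\mathcal C$. For the first two types, approximate $\varphi$ on an interval by a sum of ReLU units and use one step per unit. The contributions add because $x^\beta$ does not change. For the third type, use $y=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$. Hence the group $\mathbb G$ generated by these flows lies in $\mathcal C$.

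For $P\in\mathbb G$, put $P_*V=(DP\cdot V)\circ P^{-1}$. Let $M_0$ be the span of the fields $P_*V$ with $P\in\mathbb G$ and $V$ basic. Let $M$ be its closure in $\mathcal N^c$.

**Lemma 1.** $M=\mathcal N^c$.

*Proof.* Each $P_*$ is continuous, so it preserves $M$. Differentiating along the flow of a basic field $U$ gives $[U,M]\subset M$. The set $\mathfrak n=\{U\in\mathcal N^c:[U,M]\subset M\}$ is a Lie algebra by the Jacobi identity. It is preserved by each $P_*$, so it contains $M_0$. Thus $\mathfrak l=\mathfrak n\cap M$ is a Lie algebra with $M_0\subset\mathfrak l\subset M$. It contains every $\varphi(x^\alpha)e_\alpha$, because for $\beta\neq\alpha$
$$\varphi(x^\alpha)e_\alpha=[\varphi(x^\alpha)e_\beta,\;x^\beta e_\alpha]+\varphi'(x^\alpha)x^\beta e_\beta.\tag{1}$$

Let $U,V\in\mathfrak l$ and $N\ge1$. The following fields lie in $\mathfrak l$:
$$U_N=[U,\,N^{-1}\sin(Nx^\alpha)e_\alpha]=\cos(Nx^\alpha)U^\alpha e_\alpha-N^{-1}DU\cdot(\sin(Nx^\alpha)e_\alpha),$$
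$$V_N=[V,\,-N^{-1}\cos(Nx^\alpha)e_\alpha]=\sin(Nx^\alpha)V^\alpha e_\alpha+N^{-1}DV\cdot(\cos(Nx^\alpha)e_\alpha).$$
In each line the last term is $O(1/N)$ and its derivative is $O(1)$. Therefore
$$[U_N,V_N]=N\big(\cos^2(Nx^\alpha)+\sin^2(Nx^\alpha)\big)U^\alpha V^\alpha e_\alpha+O(1).$$
Dividing by $N$ and letting $N\to\infty$ gives $U^\alpha V^\alpha e_\alpha\in M$. By continuity this holds for all $U,V\in M$.

Taking $U=e_\alpha$ shows that
$$\mathcal A_\alpha:=\{v\in\mathcal N:ve_\alpha\in M\}=\{V^\alpha:V\in M\}.$$
This set is a closed subalgebra of $\mathcal N$ containing $1$ and $x^\alpha$.

Let $v\in\mathcal A_\beta$ with $\beta\ne\alpha$, and let $j\in\{-1,0,1\}^m$. The field $[ve_\beta,(T_jx^\beta)e_\alpha]$ lies in $M$, and its $\alpha$-component is $T_jv$. So $T_j\mathcal A_\beta\subset\mathcal A_\alpha$. Hence the algebras $\mathcal A_\alpha$ coincide and are invariant under all translations. They contain every polynomial in the $T_jx^\beta$, and the Weierstrass theorem gives $\mathcal A_\alpha=\mathcal N$. ∎

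*Proof of Proposition 3.* Let $u$ have Lipschitz constant $\nu<1$, and fix a ball $B_0$ centered at 0. Clipping each input coordinate of $u$ makes $u$ bounded, without changing it on $B_0$ or increasing $\nu$.

For $\sigma\in[0,1]$ put $H_\sigma=\mathrm{Id}+\sigma u$ and $Y_\sigma=u\circ H_\sigma^{-1}$. Then
$$H_{\sigma+\tau}=(\mathrm{Id}+\tau Y_\sigma)\circ H_\sigma.$$
The map $Y_\sigma$ has Lipschitz constant at most $\Lambda=\nu/(1-\nu)$, and it depends continuously on $\sigma$ in the supremum norm. The iteration $y\mapsto x-\sigma u(y)$, started at $x$, converges to $H_\sigma^{-1}(x)$ uniformly in $x$. Thus $Y_\sigma$ is a limit of continuous local equivariant maps. By Lemma 1, it is a limit of elements of $M_0$.

Let $B$ be a ball containing the 1-neighborhoods of all the sets $H_\sigma(B_0)$, and let $\eta>0$. Choose finitely many fields in $M_0$ so that each $Y_\sigma$ is within $\eta$ of one of them on $B$. Write such a field as $V=\sum_jP_{j*}V_j$ with $V_j$ basic. The composition of the maps $P_j\circ\exp(\tau V_j)\circ P_j^{-1}$ lies in $\mathbb G$ and equals $\mathrm{Id}+\tau V+O(\tau^2)$.

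Take $\tau=1/N$, and replace each factor $\mathrm{Id}+\tau Y_{q\tau}$ of $H_1$ by such a composition. As long as it is at most 1, the error $\delta_q$ on $B_0$ after $q$ factors satisfies
$$\delta_{q+1}\le(1+\tau\Lambda)\delta_q+\tau\eta+C_\eta\tau^2.$$
Hence $\delta_q\le e^\Lambda(\eta+C_\eta\tau)$ for all $q\le N$, provided this bound is at most 1. Choose $\eta$ small, and then $\tau$ small. ∎

## B Proof of Theorem 1(A)

### B.1 From $\mathcal D^1$ to convolutions

Since $J$ is uniformly continuous on the compact space $Q$, the map $x\mapsto DF(x)$ is uniformly continuous from $\|\cdot\|$ to the operator norm. Also, each coordinate of $F$ is continuous for the product topology, by the integral formula in Definition 3.

**Lemma 2.** *There is $\mu>0$ such that $\|F(y)-F(x)\|\ge\mu\|y-x\|$ on $Q$.*

*Proof.* Otherwise there are points $x^{(q)}$ and $y^{(q)}=x^{(q)}+\delta_qv^{(q)}$ in $Q$, with $\delta_q>0$ and $\|v^{(q)}\|=1$, such that $\|F(y^{(q)})-F(x^{(q)})\|/\delta_q\to0$. Translate them so that some entry of $v^{(q)}$ at pixel 0 has modulus at least $1/2$.

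Along a subsequence, $x^{(q)}\to x$ and $v^{(q)}\to v\ne0$ pointwise, and $\delta_q\to\delta$. Dominated convergence gives $\int_0^1DF(x+\tau\delta v)v\,d\tau=0$. This contradicts the injectivity of $F$ if $\delta>0$, and that of $DF(x)$ if $\delta=0$. ∎

*Proof of Proposition 1.* Put $F_\tau(x)=(F(\tau x)-F(0))/\tau$ for $0<\tau\le1$, and $F_0=A$. Then $F_\tau\to A$ uniformly on $Q$ as $\tau\to0$, and all these maps satisfy Lemma 2 with the same $\mu$.

The derivative of $F_\tau$ at $x$ is $DF(\tau x)$. So we can partition $[0,1]$ in such a way that $F_{\tau'}-F_\tau$ is $\mu/2$-Lipschitz for consecutive points $\tau<\tau'$. Since residual blocks are Lipschitz, it suffices to show that $F_{\tau'}$ is a uniform limit of maps $R\circ F_\tau$ with $R$ a residual block.

We use a localized form of McShane's extension [23]. Fix a channel $\alpha$, and put $g(x)=(F_{\tau'}(x)-F_\tau(x))_0^\alpha$. Then
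$$|g(x)-g(x')|\le\tfrac12\|F_\tau(x)-F_\tau(x')\|.\tag{2}$$
Let $\|\cdot\|_{(q)}$ be the maximum over all channels and all pixels with $\|i\|_\infty\le q$. Define
$$u_q^\alpha(y)=\min_{x\in Q}\Big(g(x)+\tfrac12\|y-F_\tau(x)\|_{(q)}\Big).$$
This function is $1/2$-Lipschitz and depends on finitely many pixels.

For $x'\in Q$, the values $u_q^\alpha(F_\tau(x'))$ increase with $q$ and are at most $g(x')$. Let $x$ be a limit point of the minimizers. For each fixed $q_0$, the limit of these values is at least $g(x)+\frac12\|F_\tau(x')-F_\tau(x)\|_{(q_0)}$. Letting $q_0\to\infty$ and using (2), we see that the limit equals $g(x')$. By Dini's theorem the convergence is uniform on $Q$.

Thus the residual blocks $R_q(y)^\alpha_i=y_i^\alpha+u_q^\alpha(T_iy)$ satisfy $R_q\circ F_\tau\to F_{\tau'}$ uniformly on $Q$. ∎

### B.2 From convolutions to residual blocks

Call a continuous map $B:\mathbb T^m\to\mathrm{GL}_q(\mathbb C)$ *real* if $B(-\theta)=\overline{B(\theta)}$. We use a standard computation in real $K$-theory [21, 22].

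**Fact 1.** *Real maps, up to homotopy through real maps and stabilization $B\mapsto B\oplus1$, form the group $K_1$ of the real group $C^\ast$-algebra of $\mathbb Z^m$. This group is $\bigoplus_{j=0}^m(KO_{1-j})^{\binom mj}$. Since $KO_1=\mathbb Z/2$, $KO_0=\mathbb Z$ and $KO_{-1}=KO_{-2}=0$, it is isomorphic to $\mathbb Z/2\oplus\mathbb Z^m$ for $m\le3$.*

*Proof of Proposition 2.* The sign of $\det B(0)$ and the winding numbers of $\det B$ define a homomorphism from this group onto $\mathbb Z/2\oplus\mathbb Z^m$. A surjection between isomorphic finitely generated abelian groups is injective. Hence $B=\hat A\,\hat A(0)^{-1}$ is homotopic to the identity after stabilization.

We remove the stabilization one dimension at a time. Consider a real homotopy $\mathbb T^m\times[0,1]\to\mathrm{GL}_{q+1}(\mathbb C)$ with ends in $\mathrm{GL}_q(\mathbb C)$, where $q\ge2$. Choose a cell structure compatible with $\theta\mapsto-\theta$. The fixed cells have dimension at most 1 and map to $\mathrm{GL}_{q+1}(\mathbb R)$. The other cells are exchanged in pairs and have dimension at most 4. Now
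$$\pi_j(\mathrm{GL}_{q+1}(\mathbb R),\mathrm{GL}_q(\mathbb R))=\pi_j(S^q)=0\quad(j\le1),$$
$$\pi_j(\mathrm{GL}_{q+1}(\mathbb C),\mathrm{GL}_q(\mathbb C))=\pi_j(S^{2q+1})=0\quad(j\le4).$$
So the homotopy can be pushed into $\mathrm{GL}_q(\mathbb C)$ cell by cell, keeping its ends fixed and treating paired cells symmetrically. We obtain a path of real maps in $\mathrm{GL}_c(\mathbb C)$ from $I$ to $B$.

Sample this path finely, replace the interior samples by nearby real trigonometric polynomials, and interpolate linearly. The result is a continuous path in the Banach algebra of convolutions with summable real kernels. Its symbols are invertible, so its elements are invertible in that algebra by Wiener's lemma.

Subdividing this path writes $A\hat A(0)^{-1}$ as a product of convolutions $\mathrm{Id}+E$, each $E$ having operator norm less than 1 on $X$. Truncating the kernel of $E$ approximates each factor by a residual block. Finally, the real matrix $\hat A(0)$ acts as a $1\times1$ convolution. ∎

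*Proof of Theorem 1(A).* Propositions 2 and 3 give $A\in\mathcal C$. Since $\mathcal C$ is closed under composition, Propositions 1 and 3 show that $F-F(0)$ is approximable on $Q$. The image $F(0)$ is constant by equivariance, so adding it takes one step. ∎

### B.3 Compatibility with squeezing

**Lemma 3.** *Let $c\ge1$, and let $F\in\mathcal D^1$ have index zero. Then $F$ is a uniform limit on $Q$ of single-scale networks acting on the squeezed grid.*

*Proof.* The squeezed map lies in $\mathcal D^1$ and has $2^mc\ge2$ channels. By Theorem 1(A), it suffices to show that its index is zero.

Its symbol at $2\theta$ is similar to $\bigoplus_{\omega\in\{0,\pi\}^m}\hat A(\theta+\omega)$, as one sees by using plane waves of frequencies $\theta+\omega$ as a basis. Since $\operatorname{ind}F=0$, we have $\det\hat A=e^f$ with $f$ continuous on $\mathbb T^m$. The squeezed determinant is then $\exp\sum_\omega f(\theta+\omega)$. The exponent is a continuous function of $2\theta\in\mathbb T^m$, so all winding numbers vanish. ∎

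## C Proof of the lower bounds

### C.1 Counting the variables that cross a cut

*Proof of Proposition 4.* Number the columns so that the given ones are $(-\kappa-\rho,\,2\rho]$. For $\zeta\in\mathbb R^Z$, let $G_\zeta$ be obtained from $G$ by replacing the arbitrary map with the layer of width 1 that writes $\zeta$ into $Z$. For each $x$ there is a $\zeta$ with $G(x)=G_\zeta(x)$. The layers of $G_\zeta$ have total width at most $\rho$.

*Splitting the network.* Let $\mathcal R$ be the smallest set of gates with two properties. It contains every gate that writes in the columns $(\rho,2\rho]$. With any gate, it also contains all gates of earlier layers that share a variable with it.

Each gate of $\mathcal R$ is linked to the columns $(\rho,2\rho]$ by a chain with at most one gate per layer. Hence it lies within the columns $(0,3\rho]$.

Gates of the same layer commute, and so do gates that share no variable. Therefore $G_\zeta=G''_\zeta\circ G'_\zeta$, where $G'_\zeta$ consists of the gates in $\mathcal R$ and $G''_\zeta$ of the others, both in their original order. Put $z=G'_\zeta(x)$. Then:

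1. On the columns $(-\kappa-\rho,0]$, we have $z=x$. Indeed, these columns are disjoint from $(0,3\rho]$ modulo $n$.
2. On the columns $(\rho,2\rho]$, we have $G_\zeta(x)=z$, because $G''_\zeta$ does not write there.
3. On the columns $(-\kappa,\rho]$, the output $G_\zeta(x)$ is a fixed locally Lipschitz function of the entries of $z$ and $\zeta$ in the columns $(-\kappa-\rho,2\rho]$.

*Counting parameters.* Let $O$ consist of all variables in the columns $(0,2\rho]$, together with the first-channel variables in the columns $(-\kappa,0]$. Then
$$|O|=(2\rho c+\kappa)n^{m-1}.$$
For $\xi\in[-1,1]^O$, let $x(\xi)\in Q_n$ be the image for which $S_kx(\xi)$ equals $\xi$ on $O$ and vanishes elsewhere. It is supported in the columns $(0,2\rho+\kappa]$, so it vanishes on $(-\kappa-\rho,0]$.

Put $\Phi(\xi)=G(x(\xi))|_O$, and let $N_Z$ be the number of elements of $Z$ in the given columns. By statements 1–3, the range of $\Phi$ lies in the range of a locally Lipschitz function of
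$$2\rho c\,n^{m-1}+N_Z$$
real parameters. These are the entries of $z$ in the columns $(0,2\rho]$ and the relevant entries of $\zeta$.

*Applying Brouwer's theorem.* By assumption, there is $\eta>0$ such that $\|\Phi(\xi)-\xi\|\le1-\eta$ for all $\xi$. For $\|y\|\le\eta$, the continuous map $\xi\mapsto\xi-\Phi(\xi)+y$ sends $[-1,1]^O$ to itself, so it has a fixed point. Hence the range of $\Phi$ contains a neighborhood of $0$ in $\mathbb R^O$.

A locally Lipschitz image of a space of dimension less than $|O|$ has measure zero in $\mathbb R^O$. Therefore $|O|\le2\rho c\,n^{m-1}+N_Z$, which is the claim. ∎

### C.2 Proof of Theorem 1(B) and of the lower bound in Theorem 2

Let $k=\operatorname{ind}F\ne0$. By Wiener's lemma, $A^{-1}S_k$ is a convolution with summable kernel, and it has index zero. Choose a network $P$ with $\|AP(x)-S_kx\|\le1/4$ on $Q$. It exists by Theorem 1(A), or by Lemma 3 if $c=1$.

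Choose $\tau>0$ so small that $\tau P(Q)\subset Q$ and
$$\big\|\tau^{-1}\big(F(\tau P(x))-F(0)\big)-AP(x)\big\|\le1/4\qquad(x\in Q).$$
Put $\varepsilon_0=\tau/2$. If $\sup_{Q_n}\|G-F\|<\varepsilon_0$, then
$$\tilde G(x)=\tau^{-1}\big(G(\tau P(x))-F(0)\big)$$
satisfies $\sup_{Q_n}\|\tilde G-S_k\|<1$. The map $\tilde G$ consists of $G$ and finitely many additional layers, which depend only on $F$.

*Single scale.* Apply Proposition 4 to $\tilde G$ with $Z=\emptyset$ and $\rho=C_1K$, for a suitable integer $C_1$. Its conclusion is impossible, so $n<4C_1K+2\kappa$. This proves Theorem 1(B). For $F=S_k$ we can apply Proposition 4 directly to $G$, which gives $\varepsilon_0=1$.

*Multiple scales.* Fix $0\le\ell\le L$. A step at level $j$ consists of two layers, of widths $2^j$ and $(2r+1)2^j$. So the first $\ell$ levels and the additional layers have total width less than $\rho=C_1K2^\ell$, for a suitable integer $C_1$. The remaining levels change only the set $Z$ of variables kept after level $\ell$.

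If $n<4\rho+2\kappa$, then $K\ge n_\ell/C$. Otherwise Proposition 4 applies. Any $3\rho+\kappa$ consecutive columns meet at most $C_2K\,n_\ell^{m-1}$ blocks of side $2^\ell$, and each block contains $b_\ell$ elements of $Z$. Hence
$$n^{m-1}\le C_2K\,b_\ell\,n_\ell^{m-1},$$
that is, $K\ge\lambda_\ell/C_2$.

In both cases $K\ge\min\{n_\ell,\lambda_\ell\}/C$, with $C$ independent of $\ell$, $n$ and the schedule. Maximizing over $\ell$ finishes the proof. ∎

## D Proof of the upper bounds in Theorem 2

A *channel shift* translates each channel $\alpha$ by a *displacement* $v_\alpha\in\mathbb Z^m$ and then permutes the channels. Channel shifts form a group, on which the *total displacement* $\sum_\alpha v_\alpha$ is additive.

**Lemma 4.** *Consider a channel shift on $c'\ge2$ channels with total displacement zero, and let $D=\max_\alpha\|v_\alpha\|_\infty$. It is a composition of at most $3mD+1$ steps, whatever the value of $c'$.*

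*Proof.* Treat the $m$ directions separately. In one direction, match the positive units of displacement with the negative ones. This defines a bipartite multigraph on the channels with maximum degree at most $D$. By König's edge-coloring theorem, it is a union of $D$ matchings.

Let $T$ be the unit translation in this direction. For each matching we must apply $\mathrm{diag}(T,T^{-1})$ to disjoint pairs of channels. We have
$$\begin{pmatrix}T&0\\0&T^{-1}\end{pmatrix}=\begin{pmatrix}1&T\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-T^{-1}&1\end{pmatrix}\begin{pmatrix}1&T\\0&1\end{pmatrix}\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
There are at most $\lfloor c'/2\rfloor$ pairs. After a permutation of channels, each triangular factor is therefore one coupling for all pairs at once, with two hidden ReLU channels per pair. The constant matrices and permutations are absorbed into the maps $W$, with one extra step at the end. ∎

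*Step 1.* Let $k=\operatorname{ind}F$ and $F^\circ=S_{-k}\circ F$. By Lemma 3, a number $C_\varepsilon$ of steps at level 1 approximates $F^\circ$ within $\varepsilon$, for every $n$. This proves Theorem 2(A). Since $S_k$ is an isometry, it remains to realize $S_k$ exactly with $O(\Gamma)$ steps per level, where $\Gamma=\Gamma(n)$.

*Step 2.* Let $\ell_*$ be the first $\ell\in\{1,\dots,L\}$ with $n_\ell\le\lambda_\ell$, or $L$ if there is none. Then
$$\lambda_\ell\le\Gamma\quad(0\le\ell<\ell_*),\qquad n_{\ell_*}\le\max\{\Gamma,1\}.$$
Moreover, $n_{\ell_*}$ divides $2^{(m-1)\ell_*}$, since it is a power of two and is no larger.

For $0\le\ell\le\ell_*$ we define a channel shift $\Sigma_\ell$ on the level-$\ell$ grid. Its displacements are $q_\alpha k$, where the $q_\alpha$ are nonnegative integers with sum $2^{(m-1)\ell}$.

- For $\ell<\ell_*$, spread this sum as evenly as possible over the $b_\ell$ kept channels, taking $\Sigma_0=S_k$. Then $q_\alpha\le\lambda_\ell+1\le\Gamma+1$.
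- For $\ell=\ell_*$, spread it as evenly as possible, in multiples of $n_{\ell_*}$, over all $2^mb_{\ell_*-1}$ channels of that level. Then $q_\alpha\le\lambda_{\ell_*-1}/2+n_{\ell_*}\le2(\Gamma+1)$.

We next compute the effect of squeezing on a translation of one channel by $v$. For $e\in\{0,1\}^m$, write $e+v=2v_e+e'$ with $e'\in\{0,1\}^m$. The map $e\mapsto e'$ is a permutation. So the translation becomes a channel shift whose displacements $v_e$ satisfy
$$\sum_ev_e=2^{m-1}v,\qquad\|v_e\|_\infty\le\|v\|_\infty.$$

For $1\le\ell\le\ell_*$, the map $\Sigma_{\ell-1}$ moves only variables that enter level $\ell$. After squeezing, it has total displacement $2^{(m-1)\ell}k$, the same as $\Sigma_\ell$. Thus
$$\Pi_\ell=\Sigma_\ell^{-1}\circ\Sigma_{\ell-1}$$
is a channel shift at level $\ell$ with total displacement zero. Its displacements have norm at most $3\|k\|_\infty(\Gamma+1)$. By Lemma 4 and the bound $\Gamma\ge1/c$, it takes at most $C\Gamma$ steps.

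*Step 3.* The displacements of $\Sigma_{\ell_*}$ are multiples of the side of its grid, so $\Sigma_{\ell_*}$ is the identity on images of side $n$. On these images the product telescopes:
$$\Pi_{\ell_*}\circ\dots\circ\Pi_1=\Sigma_{\ell_*}^{-1}\circ\Sigma_0=S_k.$$
Place $\Pi_\ell$ at level $\ell$, with $\Pi_1$ following the approximation of $F^\circ$, and let all remaining steps be the identity. The resulting network has at most $C_\varepsilon+C\Gamma(n)$ steps per level and approximates $F$ within $\varepsilon$ on $Q_n$. ∎
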